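# Optimal Worst-Case Convergence Rates of Laplace-Preconditioned Methods for Separated High-Contrast Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gorb, Kramarenko and Kuznetsov solve diffusion problems with separated, highly conducting inclusions by iterations whose only nonlocal ingredients are a Laplace solver and inner products. We determine how fast iterations of this kind can converge. Our class of methods alternates local linear steps, which may use the coefficient nearby, with $k$ global linear steps, which may not use it. A bounded number of bounded scalars, such as Krylov coefficients, is free. Let the inclusions be planar polygons with disjoint collars of capacity at most $\gamma$. In the limit of fine meshes, the smallest relative energy error that can be guaranteed for any number, shapes and contrasts of the inclusions is exactly $1/\cosh(4\pi k/\gamma)$. For collars of small relative width $c$, in two or three dimensions, the optimal worst-case number of global steps for tolerance $\delta$ is of order $c^{-1}\ln(1/\delta)$. We also find the limiting optimal error for the array of squares on which the original methods were tested.

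## 1 Introduction

The subject of this paper is the number of iterations needed for the diffusion problem

$$-\nabla\cdot[\sigma(x)\nabla u]=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1}$$

where $\sigma$ is large in inclusions $D^1,\dots,D^m$ and equals one elsewhere. Linear finite elements lead to a system

$$A_\sigma u=f. \tag{2}$$

Gorb, Kramarenko and Kuznetsov [1] rewrite (2) in saddle point form. They solve it by preconditioned Uzawa (PU), Lanczos (PL) and conjugate gradient (PCG) iterations, whose main cost is the application of a solver or preconditioner for the Laplace matrix $A$. If the inclusions lie inside disjoint larger domains $\tilde D^s$, the convergence rates do not depend on the contrast, the mesh size $h$, or $m$. They do depend on an extension constant, and through it on the shapes (Remark 1).

Our goal is the best rate that any method of this type can achieve. We allow arbitrary local linear operations built from the nearby values of $\sigma$. They alternate with $k$ arbitrary global linear operations that do not depend on $\sigma$, and the results may be combined with bounded adaptive coefficients. The possible positions of the inclusions are known in advance. As in the tests of [1], any of them may be empty. We prove three results for this class.

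- Let each planar collar $\tilde D^s\setminus\overline{D^s}$ have capacity at most $\gamma$. As $h\to0$, the optimal relative energy error, in the worst case over all such geometries, is $1/\cosh(4\pi k/\gamma)$ for every $k$ (Theorem 3).
- Let each collar have width at least $c\operatorname{diam}D^s$, with $c\le1/80$, in two or three dimensions. The optimal worst-case number of global steps for tolerance $\delta\le1/2$ is of order $c^{-1}\ln(1/\delta)$ (Theorem 4).
- For the test array of [1], the optimal error is $1/C_k(2+\sqrt3)$ in the limit of fine meshes, many cells and long local range. Here $C_k$ is the Chebyshev polynomial. In this limit the tolerance $10^{-6}$ requires exactly eight Laplace solves (Theorem 5).

Contrast-independent convergence has been derived from extension theorems in [1, 2, 3]. Related spectral bounds for separated inclusions appear in [4, 5, 6]. The constants in these works depend on the shapes. Moulinec, Suquet and Milton [7] find the rates of three particular Laplace-based schemes from the singularities of the effective conductivity, and test them on the same array of squares. Nemirovsky [8] proves optimality of Chebyshev-type methods for matrices given as black boxes, which does not restrict methods that build a preconditioner from $\sigma$. We know of no earlier lower bound for the class studied here, and of no earlier sharp rate valid for all shapes.

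Several ideas in the proofs are borrowed. The lower bound uses symmetrization from the polynomial method [9, 10], and the Chebyshev extremal points that make the conjugate gradient estimate sharp [11]. The worst geometry is a degenerate case of the assemblage of confocal coated ellipses [12, Ch. 7]. Our first preconditioner has the balancing form of [13]. The second adapts the use of a mass term by Armstrong, Hannukainen, Kuusi and Mourrat [14].

Section 2 fixes the setting, and Section 3 defines the methods. Upper bounds are derived in Section 4 and lower bounds in Section 5. Section 6 treats the test array, and Section 7 discusses the scope of the results.

## 2 Problem Formulation

### 2.1 Layouts and their discretization

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polygon or polyhedron. A *site* is a pair of open connected Lipschitz polygons or polyhedra with $\overline{D^s}\subset\tilde D^s\subset\Omega$, both simply connected if $d=2$. A *layout* $\mathcal L$ consists of $\Omega$ and finitely many sites with pairwise disjoint $\tilde D^s$. The coefficient is

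$$\sigma=1+1/\varepsilon_s\ \text{ in }D^s,\qquad \sigma=1\ \text{ elsewhere},\qquad \varepsilon_s\in(0,1]\cup\{\infty\}. \tag{3}$$

A site with $\varepsilon_s=\infty$ is *empty*. We write $\varepsilon=(\varepsilon_s)$.

We measure separation in two ways. The first, for $d=2$, is

$$\operatorname{cap}(D^s,\tilde D^s):=\inf\Big\{\int|\nabla\chi|^2:\ \chi\in C_0^\infty(\tilde D^s),\ \chi=1\text{ near }\overline{D^s}\Big\}\le\gamma\quad\text{for all }s. \tag{4}$$

The second, with $d_s=\operatorname{diam}D^s$ and $0<c\le1$, is

$$\operatorname{dist}(D^s,\partial\tilde D^s)\ge c\,d_s\quad\text{for all }s. \tag{5}$$

This is the condition of [1], with the diameter in place of $|D^s|^{1/2}$.

Meshes are conforming, simplicial and shape regular, and they resolve all $D^s$ and $\tilde D^s$. The limit $h\to0$, and the phrase "sufficiently fine", refer to any shape-regular family on a fixed layout. We identify functions in the P1 space $V_h\subset H_0^1(\Omega)$ with nodal vectors, and sources with load vectors. The $L^2$ norm is $\|\cdot\|$, and

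$$\|v\|_A=\|\nabla v\|,\qquad \|v\|_\sigma^2=(A_\sigma v,v),\qquad \rho=\max\{h,\ \max_s\operatorname{diam}\tilde D^s\}.$$

Note that $A\le A_\sigma$.

Let $I_h$ be nodal interpolation. If $\chi$ is Lipschitz and $w$ is piecewise linear, then on each element

$$\|\nabla I_h(\chi w)-\chi\nabla w\|\le C\|\nabla\chi\|_\infty\|w\|, \tag{6}$$

with $C$ depending only on shape regularity. To see this, subtract from $\chi$ one of its values on the element and apply the inverse inequality.

### 2.2 The saddle point system

With an additional unknown $p$ on the occupied sites, the system of [1] is

$$Au+B^Tp=f,\qquad Bu-(\Sigma_\varepsilon B_D+Q)p=0.$$

Here $(Bv,p)=\sum_s\int_{D^s}\nabla v\cdot\nabla p$, and $B_D$ is the same form on the space of $p$. The matrix $\Sigma_\varepsilon$ multiplies block $s$ by $\varepsilon_s$, and $(Qp,p)=\sum_s|D^s|^{-1}(\int_{D^s}p)^2$. The Schur complement and its preconditioner are

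$$S_\varepsilon=\Sigma_\varepsilon B_D+Q+BA^{-1}B^T,\qquad H_S=(B_D+Q)^{-1}. \tag{7}$$

**Remark 1.** The estimates in [1] are described as independent of shape. This requires a uniform extension constant, which separation alone does not give. Take $\Omega=(-3,3)^2$, $\tilde D^1=(-2,2)^2$, $D^1=(-1,1)\times(-t,t)$ with $t\le1$, and $p=x_1$. Then $((B_D+Q)p,p)=4t$. The $L^4$ trace inequality on the lines $x_1=\pm1$ gives

$$|(Bv,p)|=\Big|\int_{-t}^t[v(1,y)-v(-1,y)]\,dy\Big|\le Ct^{3/4}\|\nabla v\|.$$

Hence $H_SS_\varepsilon$ has an eigenvalue at most $\varepsilon_1+Ct^{1/2}$.

## 3 Preconditioned Iterative Methods

### 3.1 Local and global steps

Fix a layout and a mesh. Everything below may depend on both. The input is the pair $(\varepsilon,f)$.

We consider vectors whose components are attached to mesh nodes $x_i$, with any number of components per node. A matrix $\mathsf L=\mathsf L(\varepsilon)$ is *local of range $r$* if its $(i,j)$ entry vanishes for $|x_i-x_j|>r$ and depends only on those $\varepsilon_s$ with $\operatorname{dist}(x_i,D^s)\le r$. The dependence is otherwise arbitrary. Ranges add under multiplication. A *global step* is any matrix $\mathsf G$ independent of $\varepsilon$. A *chain* is a product

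$$X=\mathsf L_k\mathsf G_k\mathsf L_{k-1}\cdots\mathsf L_1\mathsf G_1\mathsf L_0,\qquad k\ge1, \tag{8}$$

that maps load vectors to $V_h$. Identity blocks let a chain keep all earlier vectors. One global step may contain any number of simultaneous Laplace solves, multigrid cycles for $A$, or Fourier transforms.

A *$(k,r,\Lambda)$-method* consists of $J\le\Lambda$ chains whose local factors have range $r$. It returns

$$u^k=\sum_{i=1}^Jc_iX_if,\qquad\text{where }|c_i|\le\Lambda\ \text{ and }\ \|X_if\|_A\le\Lambda\|f\|_{A^{-1}}\ \text{ for all inputs}. \tag{9}$$

The scalars $c_i$ may be arbitrary functions of the whole input. The constant $\Lambda$ may be as large as desired, but it will be fixed before the number of sites is chosen. Given $R$ and $\Lambda$, define

$$e_k(\mathcal L,h)=\inf_{(k,R\rho,\Lambda)\text{-methods}}\ \ \sup_{\varepsilon,\ f\ne0}\ \frac{\|u-u^k\|_\sigma}{\|u\|_\sigma}.$$

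### 3.2 The Uzawa, Lanczos and conjugate gradient methods

The matrices $B$, $B_D$, $Q$, $\Sigma_\varepsilon$ and $H_S$, extended by zero on empty sites, are local. From a zero initial guess, $j$ iterations of PU use $j+1$ global steps, including the recovery of $u$. For PL the number is $j$, and for PCG it is $2j$.

These methods also satisfy (9). Suppose the sites are scaled copies of finitely many fixed sites and the mesh is quasi-uniform. By [1], the moduli of the eigenvalues of each preconditioned matrix lie in an interval $[\mu_1,\mu_2]\subset(0,\infty)$ independent of $m$, $h$ and $\varepsilon$. Each iterate is given by a polynomial in that matrix. The roots of the residual polynomial are Ritz or harmonic Ritz values, so their moduli are at least $\mu_1$. This bounds the coefficients. The monomials are chains, bounded in terms of powers of $\mu_2$. So $\Lambda$ can be chosen independently of $m$, $h$ and $\varepsilon$.

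### 3.3 A preconditioner with collar solves

For $K>1$ put

$$E_k(K)=\frac1{C_k\big(\frac{K+1}{K-1}\big)}=\frac{2q^k}{1+q^{2k}},\qquad q=\frac{\sqrt K-1}{\sqrt K+1}. \tag{10}$$

This function is continuous and increasing in $K$. If $A_\sigma^{-1}\le H\le KA_\sigma^{-1}$, then $k$ Chebyshev iterations with preconditioner $H$, started at zero, give relative energy error at most $E_k(K)$.

Let $W\subset V_h$ consist of the functions that vanish outside $\bigcup_s\tilde D^s$. Define $Zg\in W$ by $(A_\sigma Zg,w)=(g,w)$ for all $w\in W$. This amounts to one Dirichlet problem in each $\tilde D^s$. Set

$$P=I-ZA_\sigma,\qquad H=Z+PA^{-1}P^T. \tag{11}$$

Let $K_h\ge1$ be the least number such that for every $v\in V_h$ there is

$$z\in v+W,\quad z\text{ constant on each }D^s,\quad \|\nabla z\|^2\le K_h\|\nabla v\|^2. \tag{12}$$

The matrix $P$ is the $A_\sigma$-orthogonal projector with kernel $W$. Hence $\|Pv\|_\sigma^2\le\|z\|_\sigma^2\le K_h\|v\|_A^2$, which is equivalent to $PA^{-1}P^T\le K_hA_\sigma^{-1}$. Multiplying by $P$ and $P^T$, and using $A\le A_\sigma$, we get

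$$PA_\sigma^{-1}P^T\le PA^{-1}P^T\le K_hPA_\sigma^{-1}P^T.$$

Since $A_\sigma^{-1}=Z+PA_\sigma^{-1}P^T$, it follows that

$$A_\sigma^{-1}\le H\le K_hA_\sigma^{-1}. \tag{13}$$

Both $Z$ and $A_\sigma$ have range $\rho$. Between two Laplace solves, the Chebyshev iteration applies at most five such factors in succession. Its output satisfies $\|u^k\|_A\le2\|u\|_\sigma\le2\|f\|_{A^{-1}}$. It is therefore a $(k,5\rho,2)$-method with a single chain.

**Remark 2.** The same constant is available in the saddle point form. Let $Z_0$ be the matrix $Z$ for $\sigma\equiv1$, and replace $H_S$ by the block-diagonal matrix $\tilde H_S=(\Sigma_\varepsilon B_D+Q+BZ_0B^T)^{-1}$.

Write $v=w+v'$, with $w\in W$ and $v'$ $A$-orthogonal to $W$. Apply (12) to $v'$ and put $w'=v'-z$. Then $\|w'\|_A^2\le(K_h-1)\|v'\|_A^2$. Thus $B(w+w')=Bv$ and $\|w+w'\|_A^2\le K_h\|v\|_A^2$. By duality,

$$BZ_0B^T\le BA^{-1}B^T\le K_hBZ_0B^T,$$

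so the eigenvalues of $\tilde H_SS_\varepsilon$ lie in $[1,K_h]$. Unlike the preconditioner of [1], both $H$ and $\tilde H_S$ require local solves.

## 4 Eigenvalue Estimates

### 4.1 Collars of bounded capacity

Let $d=2$, and let $(D,\tilde D)$ be a site satisfying (4). Its collar is conformally equivalent to the cylinder $0<\tau<L$, $\theta\in\mathbb R/2\pi\mathbb Z$, where

$$L=2\pi/\operatorname{cap}(D,\tilde D)\ge2\pi/\gamma.$$

The map preserves Dirichlet integrals and extends to a homeomorphism of the closures. Let $\tau=0$ correspond to $\partial D$.

Take a Lipschitz function $v$ on $\tilde D$, and expand it on the cylinder as $\sum_jv_j(\tau)e^{ij\theta}$. Minimizing the energy of each mode with $v_j(L)$ fixed gives

$$\int_{\tilde D}|\nabla v|^2\ge2\pi\sum_{j\ne0}|j|\tanh(|j|L)\,|v_j(L)|^2.$$

Let $z$ equal the constant $v_0(L)$ on $D$, agree with $v$ on $\partial\tilde D$, and be harmonic in the collar. Its nonconstant modes are $v_j(L)\sinh(|j|\tau)/\sinh(|j|L)$. Hence

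$$\int_{\tilde D}|\nabla z|^2=2\pi\sum_{j\ne0}|j|\coth(|j|L)\,|v_j(L)|^2\le K_\gamma\int_{\tilde D}|\nabla v|^2,\qquad K_\gamma:=\coth^2\frac{2\pi}\gamma. \tag{14}$$

By density, the linear map $v\mapsto z$ extends to $H^1(\tilde D)$, with $z-v\in H_0^1(\tilde D)$.

We now transfer (14) to finite elements. All norms in this paragraph are over $\tilde D$. Let $h\to0$, and let $v_h$ be finite element functions with mean zero and $\|\nabla v_h\|=1$. Along a subsequence, $v_h\rightharpoonup v$ in $H^1$. Let $z$ correspond to $v$. Choose finite element functions $z_h'\to z$ and $w_h'\to v-z$ in $H^1$, with $z_h'$ constant on $D$ and $w_h'=0$ on $\partial\tilde D$. Then $r_h=v_h-z_h'-w_h'$ tends to zero weakly in $H^1$ and strongly in $L^2$. Fix a Lipschitz function $0\le\chi\le1$ that vanishes on $D$ and equals one on $\partial\tilde D$. The function $z_h=z_h'+I_h(\chi r_h)$ is constant on $D$ and equals $v_h$ on $\partial\tilde D$. By (6), (14) and weak convergence,

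$$\|\nabla z_h\|^2=\|\nabla z\|^2+\|\chi\nabla r_h\|^2+o(1)\le K_\gamma\big(\|\nabla v\|^2+\|\nabla r_h\|^2\big)+o(1)=K_\gamma+o(1).$$

The sequence was arbitrary, so the discrete version of (14) holds with constant $K_\gamma+o(1)$. Applying it on every site gives $\limsup_{h\to0}K_h\le K_\gamma$.

### 4.2 Collars of given width

Assume (5), with $d\in\{2,3\}$. Put

$$\chi_s(x)=\max\{0,\ 1-\operatorname{dist}(x,D^s)/(cd_s)\}.$$

Let $O_s$ be the union of the elements having a vertex at which $\chi_s>0$. It lies in the closure of $\tilde D^s$.

Adjacent elements have comparable diameters, so the piecewise linear local mesh size has bounded gradient. It is at most $Cd_s$ on $D^s$, and hence also wherever $\chi_s>0$. Therefore $O_s$ lies in a ball of radius $Cd_s$.

Extend $v\in V_h$ by zero, and let $\bar v_s$ be its mean over this ball. By [15, Lemma 7.16] and summation over dyadic shells, almost every $x$ in the ball satisfies

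$$|v(x)-\bar v_s|\le C\int_{|x-y|\le Cd_s}\frac{|\nabla v(y)|}{|x-y|^{d-1}}\,dy\le Cd_s\,\mathcal M(|\nabla v|)(x).$$

Here $\mathcal M$ is the Hardy–Littlewood maximal operator, which is bounded on $L^2$. The function $z=v-\sum_sI_h(\chi_s(v-\bar v_s))$ belongs to $v+W$ and is constant on each $D^s$. The sets $O_s$ do not overlap, so (6) gives

$$\|\nabla(v-z)\|^2\le C\sum_s\int_{O_s}\big(|\nabla v|^2+c^{-2}\mathcal M(|\nabla v|)^2\big)\le Cc^{-2}\|\nabla v\|^2.$$

Together with (13), the two estimates establish our first theorem.

**Theorem 1.** *For every $\varepsilon$, the eigenvalues of $HA_\sigma$ lie in $[1,K_h]$. If $d=2$ and (4) holds, then $\limsup_{h\to0}K_h\le\coth^2(2\pi/\gamma)$. If $d\in\{2,3\}$ and (5) holds, then $K_h\le Cc^{-2}$ on every mesh, with $C$ depending only on $d$ and shape regularity.*

## 5 Lower Bounds

The idea is to fill or empty thin layers of sites at random. Local steps see at most one layer, so suitable averages of a chain are polynomials of degree $k-1$ in the density of filled layers. The same averages of the exact solution are reciprocals of an affine function of that density.

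### 5.1 Randomly filled layers

A *pattern* is a nonempty $\mathbb Z^d$-periodic family of sites in $\mathbb R^d$, finitely many per period, with disjoint $\tilde D^s$. We require $\bigcup_sD^s$ to be invariant under each reflection $x_i\mapsto-x_i$. The layout $\mathcal L_\ell$ is obtained by scaling the pattern by $\ell$ and keeping the sites contained in $\Omega=(0,1)^d$. With $Y$ a period cell, let

$$K_*=\min\Big\{\int_Y|\nabla v|^2:\ v-x_1\text{ periodic},\ v\text{ constant on each }D^s\Big\}\in(1,\infty). \tag{15}$$

This is the effective conductivity in the direction $x_1$ when the inclusions conduct perfectly.

If all $\varepsilon_s$ equal $\varepsilon_0$, the homogenized tensor is diagonal by symmetry, with entries in $[1,1+1/\varepsilon_0]$. Its first entry $\alpha$ is the minimum of $\int_Y\sigma|\nabla v|^2$ over all $v$ with $v-x_1$ periodic. Clearly $\alpha\le K_*$. As $\varepsilon_0\to0$, weak limits of minimizers are admissible in (15), so $\alpha\to K_*$.

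Fix $k$, $R\ge1$, $\Lambda$, and $\varepsilon_0$ with $\alpha>1$. Further parameters $T,\xi,n,\ell,h$ will be chosen in this order.

Divide the range $(0,1)$ of $y=x_2$ into equal intervals $I_1,\dots,I_T$, and each of these into $n$ equal subintervals. The first $n$-th part of a subinterval is a *buffer*, of width $b=1/(n^2T)$. The rest is a *layer*. We use the same words for the corresponding slabs of $\Omega$.

Independently for each $t$, choose $\theta_t$ uniformly among the angles $j\pi/k$, $0\le j<2k$, and set

$$\zeta_t=\cos k\theta_t\in\{\pm1\},\qquad p_t=\tfrac12(1-\cos\theta_t),\qquad \lambda_t=1+(\alpha-1)p_t.$$

Given $\theta_t$, fill each layer of $I_t$ independently with probability $p_t$. Let $\omega_{t1},\dots,\omega_{tn}\in\{0,1\}$ record the outcome. Put $\varepsilon_s=\varepsilon_0$ if $\tilde D^s$ lies in a filled layer, and $\varepsilon_s=\infty$ otherwise.

Since $\mathbb E[\cos k\theta_t\cos j\theta_t]=0$ for $0\le j<k$,

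$$\mathbb E[\zeta_t\Psi(p_t)]=0\quad\text{for every polynomial }\Psi\text{ of degree less than }k. \tag{16}$$

The polynomial $\Theta(\lambda)=E_k(\alpha)\,C_k\big(\frac{\alpha+1-2\lambda}{\alpha-1}\big)$ satisfies $\Theta(0)=1$ and $\Theta(\lambda_t)=E_k(\alpha)\zeta_t$. Applying (16) to $(1-\Theta(\lambda))/\lambda$ gives

$$\mathbb E[\zeta_t/\lambda_t]=\mu E_k(\alpha),\qquad \mu:=\mathbb E[1/\lambda_t]\ge1/\alpha. \tag{17}$$

The sources are placed in the buffers. Let $F_t(y)$ equal $3n$ on the middle thirds of the buffers in $I_t$, and zero elsewhere. It has mean one on each subinterval of $I_t$. For $\xi\in\pi\mathbb N$, let $\phi=\sqrt2\sin\xi x_1$ if $d=2$, and $\phi=2\sin\xi x_1\sin\pi x_3$ if $d=3$. Define

$$f_t=\xi\phi F_t,\qquad f=\sum_tf_t,\qquad g=\sum_t\zeta_tf_t.$$

The right-hand side $f$ is deterministic. The random function $g$ will be used to test the error.

### 5.2 The exact solution

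Consider the $T\times T$ matrices

$$\Gamma_{st}=T(f_s,A_\sigma^{-1}f_t),\qquad \Gamma^0_{st}=T(f_s,A^{-1}f_t).$$

We show that, given $T$, one can choose $\xi$ and $n$ so that for all small $\ell$ and sufficiently fine meshes

$$\|\Gamma^0-I\|_2\le\frac1T,\qquad \mathbb P\Big(\big\|\Gamma-\operatorname{diag}(1/\lambda_t)\big\|_2\le\frac1T\Big)\ge1-\frac1T. \tag{18}$$

By polarization, it suffices to study $\beta^T\Gamma\beta$ for the finitely many $\beta\in\{0,1\}^T$. Put $F=\sum_t\beta_tF_t$.

For fixed $n$ there are finitely many fillings. For each of them, the finite element solutions converge as $h\to0$. As $\ell\to0$, the continuous solutions converge weakly in $H_0^1$ to the solution of the problem with the homogenized tensor in the filled layers and the identity elsewhere. This is the periodic homogenization theorem combined with the locality of H-convergence [16, Ch. 1].

The limit tensor is diagonal and depends only on $y$. The limit solution for the source $\xi\phi F$ therefore has the form $\xi^{-1}\phi\,U(y)$, and

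$$\lim_{\ell\to0}\lim_{h\to0}\frac{\beta^T\Gamma\beta}T=\sup_{0\ne U\in H_0^1(0,1)}\frac{(\int FU)^2}{\mathcal Q(U)},\qquad \mathcal Q(U)=\int aU^2+\xi^{-2}\mathcal R(U). \tag{19}$$

Here $a=\alpha$ in filled layers and $a=1$ elsewhere. The form $\mathcal R$ comes from the derivatives transverse to $x_1$. It satisfies $\|U'\|^2\le\mathcal R(U)\le C\|U'\|^2$, with $C$ depending only on $\varepsilon_0$.

Let $\bar a=\lambda_t$ and $\bar F=\beta_t$ on $I_t$, and put $\Delta=\max_y|\int_0^y(a-\bar a)|$. The buffers have total width $1/n$, and these primitives are uniformly Lipschitz. By the law of large numbers, $\Delta\to0$ in probability as $n\to\infty$. Integration by parts gives

$$\Big|\int(a-\bar a)U^2\Big|\le2\Delta\|U\|\|U'\|\le\xi\Delta\,\mathcal Q(U),\qquad \Big|\int(F-\bar F)U\Big|\le\frac{\|U'\|}n\le\frac\xi n\,\mathcal Q(U)^{1/2}.$$

So, for fixed $\xi$, replacing $(a,F)$ by $(\bar a,\bar F)$ changes (19) by a quantity that tends to zero in probability. After the replacement, the supremum lies between

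$$\sup_U\frac{(\int\bar FU)^2}{\int\bar aU^2+C\xi^{-2}\|U'\|^2}\qquad\text{and}\qquad\int\frac{\bar F^2}{\bar a}=\frac1T\sum_t\frac{\beta_t^2}{\lambda_t}.$$

The left quantity tends to the right one as $\xi\to\infty$, because $H_0^1$ is dense in $L^2$. There are finitely many pairs $(\bar a,\bar F)$, and they do not depend on $n$. Choosing $\xi$, then $n$, then $\ell$ and $h$ proves the second part of (18). The same argument with $a=\bar a=1$ proves the first.

### 5.3 The computed solution

Decrease $\ell$ and $h$ so that $r=R\rho<b/9$. Let $X$ be a chain of a $(k,r,\Lambda)$-method, and put $\Psi_t=(f_t,Xf)$.

Distinct layers are at least $b$ apart. Each entry of a local factor in (8) thus depends on at most one of the binary variables $\omega_{tj}$, and so is an affine function of it. The load vectors $f_t$ are supported at nodes whose distance from every layer is at least $b/3-h>2r$. Hence $\mathsf L_0f$ and $f_t^T\mathsf L_k$ do not depend on $\omega$. Only $k-1$ factors remain, so

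$$\Psi_t\ \text{ is a polynomial in }\omega\text{ of total degree at most }k-1.$$

The blocks $(\theta_t,\omega_{t1},\dots,\omega_{tn})$ are independent. Let $\mathbb E_t$ denote averaging over block $t$. Averaging $\Psi_t$ over $\omega_{t1},\dots,\omega_{tn}$, with all else fixed, gives a polynomial in $p_t$ of degree less than $k$. By (16), the variable $Y_t=\zeta_t\Psi_t$ satisfies $\mathbb E_tY_t=0$.

We use the Hoeffding decomposition [17]:

$$Y_t=\sum_{S\subset\{1,\dots,T\}}Y_{t,S},\qquad Y_{t,S}=\prod_{j\in S}(I-\mathbb E_j)\prod_{j\notin S}\mathbb E_j\,Y_t.$$

Components with different $S$ are orthogonal. We have $Y_{t,S}=0$ if $t\notin S$, since $\mathbb E_tY_t=0$. We also have $Y_{t,S}=0$ if $|S|>k$, since $Y_t$ is a sum of functions of at most $k$ blocks each. By the Cauchy–Schwarz inequality,

$$\mathbb E(g,Xf)^2=\sum_{|S|\le k}\mathbb E\Big(\sum_{t\in S}Y_{t,S}\Big)^2\le k\sum_t\mathbb EY_t^2=k\,\mathbb E\sum_t(f_t,Xf)^2.$$

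By (18), $\sum_t(f_t,w)^2\le(2/T)\|w\|_A^2$ for all $w\in V_h$, and $\|f\|_{A^{-1}}^2\le2$. With (9), we get $\mathbb E(g,Xf)^2\le4k\Lambda^2/T$. Whatever the scalars $c_i$ are,

$$\mathbb E|(g,u^k)|\le\Lambda\sum_i\mathbb E|(g,X_if)|\le2\Lambda^3\sqrt{k/T}. \tag{20}$$

Now let $T\to\infty$, with the other parameters chosen as above. By (17), (18) and the law of large numbers, the following limits hold in probability:

$$(g,u)=\frac{\zeta^T\Gamma\mathbf 1}T\to\mu E_k(\alpha),\qquad \|u\|_\sigma^2=\frac{\mathbf 1^T\Gamma\mathbf 1}T\to\mu,\qquad \|g\|_{A_\sigma^{-1}}^2=\frac{\zeta^T\Gamma\zeta}T\to\mu.$$

Also $\|f\|_{A^{-1}}\to1$ and $\|g\|_{A^{-1}}\to1$. By (20), $(g,u^k)\to0$ in probability, uniformly over the methods. Finally, $(g,u-u^k)$ is bounded above by each of

$$\|g\|_{A_\sigma^{-1}}\|u-u^k\|_\sigma\qquad\text{and}\qquad\|g\|_{A^{-1}}\|u-u^k\|_A.$$

Since $\alpha$ can be taken arbitrarily close to $K_*$, we arrive at the following statement.

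**Theorem 2.** *Fix a pattern, $k\ge1$, $R\ge1$, $\Lambda\ge1$ and $\eta>0$. For all sufficiently small $\ell$, and all sufficiently fine meshes on $\mathcal L_\ell$, there is a right-hand side $f\ne0$ with the following property. Every $(k,R\rho,\Lambda)$-method has an input $(\varepsilon,f)$ for which*

$$\|u-u^k\|_\sigma\ge\big(E_k(K_*)-\eta\big)\|u\|_\sigma,\qquad \|u-u^k\|_A\ge\Big(\frac{E_k(K_*)}{K_*}-\eta\Big)\|f\|_{A^{-1}}. \tag{21}$$

The second inequality shows that the asymptotic convergence factor obeys the same lower bound in the unweighted norm.

### 5.4 Extremal shapes in the plane

We construct patterns that satisfy (4) and have $K_*$ arbitrarily close to $K_\gamma$.

Take $L>2\pi/\gamma$ and put $K=\coth^2L$. In the coordinates $x_1+ix_2=\cosh(\tau+i\theta)$, the set $\mathcal E=\{\tau<L\}$ is an ellipse, and $\{\tau=0\}$ is its focal segment. The capacity of the segment in $\mathcal E$ is $2\pi/L<\gamma$. Choose a test function for this capacity with energy below $\gamma$. Let $D$ be a thin rectangle, symmetric about both axes and containing the segment, near whose closure the function equals one. Let $\tilde D\subset\mathcal E$ be a convex polygon containing its support. Then $(D,\tilde D)$ satisfies (4), and so do its scaled translates.

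By the Vitali covering theorem, finitely many disjoint scaled translates of $\mathcal E$ inside $(0,1/2)^2$ cover a fraction $\varphi$ of this square, with $\varphi$ as close to one as we wish. Reflect them in the axes and repeat periodically. Placing a copy of $(D,\tilde D)$ in each ellipse gives a pattern with cell $Y=(-1/2,1/2)^2$.

The function $z=\coth L\,\sinh\tau\cos\theta$ is harmonic in $\mathcal E$ off the segment and vanishes on the segment. On $\partial\mathcal E$ we have $z=x_1$ and $\partial_\tau z=K\partial_\tau x_1$. Green's formula gives

$$\int_{\mathcal E}|\nabla z|^2=K|\mathcal E|,\qquad \int_{\mathcal E}\nabla z\cdot\nabla v=K\int_{\mathcal E}\partial_1v\quad\text{if }v\text{ is constant on }D.$$

Let $\mathbf j$ be the field equal to the copy of $\nabla z$ in each ellipse and to $(K,0)$ outside the ellipses. For every $v$ admissible in (15),

$$\int_Y\mathbf j\cdot\nabla v=K\int_Y\partial_1v=K,\qquad \int_Y|\mathbf j|^2=K\varphi+K^2(1-\varphi).$$

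The Cauchy–Schwarz inequality yields

$$K_*\ge\frac K{\varphi+K(1-\varphi)}.$$

The right side tends to $K_\gamma$ as $\varphi\to1$ and $L\to2\pi/\gamma$. So the lower bound of Theorem 2 meets the upper bound $E_k(K_\gamma)$ given by Theorem 1 and Section 3.3. Moreover, $(K_\gamma+1)/(K_\gamma-1)=\cosh(4\pi/\gamma)$, and $C_k(\cosh x)=\cosh kx$. This proves our main result.

**Theorem 3.** *Let $d=2$, $\gamma>0$, $k\ge1$, $R\ge5$ and $\Lambda\ge2$. Then*

$$\sup_{\mathcal L}\ \liminf_{h\to0}e_k(\mathcal L,h)=\sup_{\mathcal L}\ \limsup_{h\to0}e_k(\mathcal L,h)=\frac1{\cosh(4\pi k/\gamma)},$$

*where $\mathcal L$ ranges over the layouts satisfying (4). Chebyshev iteration with the preconditioner (11) achieves this value.*

**Remark 3.** The value does not depend on $R$ or $\Lambda$. In the worst case, nothing is gained from larger local patches, adaptive coefficients, or global steps other than a single Laplace solve. The least $k$ for which the value is at most $\delta<1$ is $\lceil\frac\gamma{4\pi}\operatorname{arccosh}\frac1\delta\rceil$.

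### 5.5 Narrow collars in two and three dimensions

Let $c\le1/80$, and let $\nu$ be the largest even integer not exceeding $1/(8c)$. Then $\nu\ge1/(16c)$. Form a brick wall by translating the site

$$D=\big(-\tfrac38,\tfrac38\big)\times\big(-\tfrac1{4\nu},\tfrac1{4\nu}\big),\qquad \tilde D=\big(-\tfrac12,\tfrac12\big)\times\big(-\tfrac1{2\nu},\tfrac1{2\nu}\big)$$

by the vectors $(i+j/2,\ j/\nu)$, $i,j\in\mathbb Z$. For $d=3$, multiply $D$ by $(-\frac38,\frac38)$ and $\tilde D$ by $(-\frac12,\frac12)$, and repeat with period one in $x_3$. This is a pattern. It satisfies (5), since the collars have width $1/(4\nu)\ge2c$ and $\operatorname{diam}D<2$.

Let $v$ be admissible in (15). Each brick faces two bricks of the next row, and the values of $v$ on these two differ by one. The squares of the two jumps therefore sum to at least $1/2$. Each gap has thickness $1/(2\nu)$ and cross-section at least $3/16$. There are $\nu$ bricks per period, so

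$$K_*\ge\nu\cdot\frac3{16}\cdot2\nu\cdot\frac12=\frac{3\nu^2}{16}\ge\frac1{(37c)^2}\ge4.$$

By (10), $E_k(K)\le2e^{-2k/\sqrt K}$ for all $K>1$, and $E_k(K)\ge e^{-4k/\sqrt K}$ for $K\ge4$. Theorems 1 and 2 now give the next result.

**Theorem 4.** *Let $d\in\{2,3\}$, $0<c\le1/80$, $k\ge1$, $R\ge5$ and $\Lambda\ge2$. For every layout satisfying (5) and every mesh,*

$$e_k(\mathcal L,h)\le2e^{-ck/C},$$

*where $C$ depends only on $d$ and shape regularity. Over the same layouts,*

$$\sup_{\mathcal L}\ \liminf_{h\to0}e_k(\mathcal L,h)\ge e^{-150ck}.$$

## 6 Results for the Model Problem

The tests in [1] use the unit square divided into cells $\tilde D^s$ of side $\ell=2^{-j}$. Each $D^s$ is the concentric square of side $\ell/2$, and some squares may be removed. Obnosov [18] proved that the full array, with conductivity $\sigma_0$ in the squares and one outside, has effective conductivity $\sqrt{(1+3\sigma_0)/(3+\sigma_0)}$. Hence $K_*=\sqrt3$, and Theorem 2 gives the lower bound $1/C_k(2+\sqrt3)$. We show that it is sharp. Fix $K>K_1>\sqrt3$.

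### 6.1 Approximation by functions constant on the squares

We claim that there is $\vartheta>0$, independent of $\ell$, with the following property. On sufficiently fine meshes, for each $v\in V_h$ there is $z\in V_h$, constant on every $D^s$, with

$$\|\nabla z\|^2+\vartheta\ell^{-2}\|z-v\|^2\le K\|\nabla v\|^2. \tag{22}$$

Let $x_i+\psi_i$ be the minimizer of (15) for the direction $x_i$. By symmetry, the two gradients are orthogonal in $L^2(Y)$, and each has squared norm $\sqrt3$.

First take a unit square with $\nu\times\nu$ cells and a bilinear function $w$ with $\|\nabla w\|=1$. Let $\chi$ be the minimum of one and $\nu$ times the distance to the boundary. Put $z_0=w+\nu^{-1}\chi\sum_i\psi_i(\nu x)\partial_iw$. Then

$$\nabla z_0=\nabla w+\sum_i(\nabla\psi_i)(\nu x)\,\partial_iw+O(\nu^{-1/2})\quad\text{in }L^2.$$

The main term vanishes on the inclusions, and its squared norm tends to $\sqrt3$ uniformly in $w$. In each cell, subtract from $z_0$ a fixed bounded linear extension, to $H_0^1(\tilde D^s)$, of $z_0|_{D^s}$ minus its mean. The total energy of these corrections is $O(1/\nu)$. For a fixed large power of two $\nu$, we obtain $z$ that depends linearly on $w$, equals $w$ on the boundary, is constant on the inclusions, and satisfies $\|\nabla z\|^2\le K_1\|\nabla w\|^2$.

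Given $v\in V_h$, let $w$ be its $H_0^1$-projection onto continuous piecewise bilinear functions on the grid of step $\nu\ell$. If $\nu\ell\ge1$, take $w=z=0$. The Aubin–Nitsche estimate gives $\|v-w\|\le C\nu\ell\|\nabla v\|$. Apply the construction above in every grid square. By Friedrichs' inequality,

$$\|\nabla z\|^2\le K_1\|\nabla v\|^2,\qquad \|z-v\|\le C\nu\ell\|\nabla v\|.$$

These functions $z$ lie in a finite-dimensional space independent of $h$. On sufficiently fine meshes, their $H_0^1$-projections onto the finite element functions constant on the inclusions obey the same bounds, with a larger $C$. Taking $\vartheta$ small proves (22).

### 6.2 A preconditioner with a mass term

Let $M$ be the mass matrix multiplied by $\frac{K-1}K\vartheta\ell^{-2}$. The minimum over $z$ of $\|z\|_\sigma^2+\frac K{K-1}\|z-v\|_M^2$ is the quadratic form of $(A_\sigma^{-1}+\frac{K-1}KM^{-1})^{-1}$ at $v$. By (22), this matrix is at most $KA$. Inverting gives

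$$A_\sigma^{-1}+M^{-1}\le A^{-1}+M^{-1}\le K(A_\sigma^{-1}+M^{-1}).$$

Put $\hat A=A_\sigma+M$ and $\Pi=\hat A^{-1}M$. The identity $A_\sigma^{-1}=\hat A^{-1}+\Pi(A_\sigma^{-1}+M^{-1})\Pi^T$ shows that

$$H_1=\hat A^{-1}+\hat A^{-1}M\hat A^{-1}+\Pi A^{-1}\Pi^T\quad\text{satisfies}\quad A_\sigma^{-1}\le H_1\le KA_\sigma^{-1}. \tag{23}$$

It remains to replace $\hat A^{-1}$ and $\Pi$ by local matrices. The constants below do not depend on $\ell$, $h$ or $\varepsilon$.

Let $\varphi_j$ be the bilinear hat functions of the cell grid, including the boundary ones, and let $x_s$ be the cell centers. With $\chi_s$ from Section 4.2 for $c=1/4$, the functions

$$\tilde\varphi_j=\varphi_j+\sum_s\chi_s\big(\varphi_j(x_s)-\varphi_j\big)$$

form a partition of unity with the same supports. They are constant on the inclusions, and $|\nabla\tilde\varphi_j|\le C/\ell$. By (6), $\sum_j\|I_h(\tilde\varphi_jv)\|_{\hat A}^2\le C\|v\|_{\hat A}^2$. The supports overlap at most four times. The additive Schwarz preconditioner $Z_1$ for $\hat A$ on these supports therefore satisfies $C^{-1}\hat A^{-1}\le Z_1\le4\hat A^{-1}$ [19, Ch. 2].

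For $\eta\in(0,1)$, a truncation of the series $\frac14\sum_{i\ge0}(I-\frac14Z_1\hat A)^iZ_1$ gives a symmetric matrix $\hat Z$ of range $C_\eta\ell$ with

$$(1-\eta)\hat A^{-1}\le\hat Z\le\hat A^{-1}.$$

With $P$ from (11), define the local matrix $\hat\Pi=P+\hat Z(M-\hat AP)$. Then $\hat\Pi-\Pi=(I-\hat Z\hat A)(P-\Pi)$. Since $\Pi v$ minimizes $\|z\|_\sigma^2+\|z-v\|_M^2$,

$$\|\Pi v\|_\sigma^2+\|(P-\Pi)v\|_{\hat A}^2\le\|Pv\|_\sigma^2+\|Pv-v\|_M^2\le C\|v\|_A^2.$$

The last step uses $K_h\le C$ and Friedrichs' inequality in each cell. Hence $\|(\hat\Pi-\Pi)v\|_\sigma\le C\eta\|v\|_A$. Because $A_\sigma\le\hat A$ and $M\le\hat A$, the matrix

$$H_2=\hat Z+\hat ZM\hat Z+\hat\Pi A^{-1}\hat\Pi^T$$

satisfies $\|A_\sigma^{1/2}(H_2-H_1)A_\sigma^{1/2}\|_2\le C\eta$.

By (23), the eigenvalues of $H_2A_\sigma$ lie in $[1-C\eta,\ K+C\eta]$. Each application of $H_2$ uses one Laplace solve. Apply Chebyshev iteration, and let first $\eta\to0$ and then $K\to\sqrt3$. Combined with Theorem 2, this gives the last theorem.

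**Theorem 5.** *For the square array, $k\ge1$ and $\Lambda\ge2$,*

$$\lim_{R\to\infty}\ \sup_{\ell=2^{-j}}\ \limsup_{h\to0}\ e_k(\mathcal L_\ell,h)=\frac1{C_k(2+\sqrt3)}.$$

*The right side is a lower bound for each fixed $R$.*

Table 1 lists the least $k$ for which this value is below $\delta$. For example, $C_7(2+\sqrt3)\approx5.67\cdot10^5$ and $C_8(2+\sqrt3)\approx4.16\cdot10^6$.

| $\delta$ | $10^{-2}$ | $10^{-4}$ | $10^{-6}$ | $10^{-7}$ | $10^{-8}$ |
|---|---|---|---|---|---|
| $k$ | 3 | 5 | 8 | 9 | 10 |

*Table 1. Optimal number of Laplace solves for the square array.*

**Remark 4.** For PU started at zero, $\|u-u^j\|_A\le\|p-p^j\|_{S_\varepsilon}$ and $\|p\|_{S_\varepsilon}\le\|f\|_{A^{-1}}$, where $u^j=A^{-1}(f-B^Tp^j)$. Since $\sqrt3\,C_7(2+\sqrt3)<10^6$, the second inequality in (21) shows that six PU iterations cannot guarantee the tolerance $10^{-6}$ in the $S_\varepsilon$ norm. This holds for any local $H_S$ that is uniformly spectrally equivalent to $S_\varepsilon^{-1}$. The experiments in [1] report 10 or 11 iterations. They use fixed meshes and random initial errors, so the comparison is only indicative.

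## 7 Conclusions

The approach of [1] can be made independent of the shapes of the inclusions by adding one local solve per site. In the plane, on fine meshes, the resulting convergence factor is $e^{-4\pi/\gamma}$ per Laplace solve. No method of the form (9) has a smaller worst-case error at any step. In two and three dimensions, the worst-case cost of collars of small relative width $c$ is a factor of order $1/c$ in the number of solves.

The lower bounds concern guarantees that are uniform in the number of sites and in the mesh size. We have not estimated how many sites are needed to approach them. The bounds count global steps only, and they use the boundedness condition in (9). They do not apply to methods that build a global operator from the actual coefficient, such as algebraic multigrid for $A_\sigma$ or the preconditioner of [20].
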